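# Exponential Lower Bounds for Full-Step Block Active-Set Methods in Convex ℓ₁-Regularized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block active-set methods minimize a strictly convex quadratic plus an ℓ₁ term by predicting the signs of the solution and revising many predictions at once. Byrd, Chin, Nocedal and Oztoprak made these methods more robust with a corrective mechanism. We ask how much any such mechanism can achieve. Consider a method that takes full subspace steps, changes only predictions that violate the optimality conditions, and fixes at least two variables of the wrong sign whenever there are two or more. Its choices are otherwise arbitrary and may use knowledge of the solution. We construct problems with $8m+2$ variables on which every such method needs at least $2^m$ iterations from a given warm start. The Hessians are block tridiagonal, and their condition numbers are bounded by a large absolute constant. If variables may instead be fixed one at a time, a number of iterations polynomial in the input length and the condition number suffices. For methods that fix all variables of the wrong sign, an exponential warm-start bound holds with condition number below 34, and on the same problems the corrected algorithm of Byrd et al. cycles from $x=0$.

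## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n}\ \varphi(x)=\tfrac12x^TQx+q^Tx+\mu\|x\|_1, \tag{1.1}$$

where $Q$ is symmetric positive definite and $\mu>0$. The block active-set (BAS) method predicts the signs of the solution $x^*$, solves the corresponding linear system, and changes every prediction that violates the optimality conditions. It is a semi-smooth Newton method [3, 10]. It is often very fast, but it can cycle [2, 4].

Byrd, Chin, Nocedal and Oztoprak [3] proposed a correction: a newly freed variable that moves in the wrong direction is held at zero, and the step is recomputed. This removed every failure in their tests. They noted that cycling remains possible and added a safeguard, taken from [12], that changes one index at a time. They also applied the correction to an orthant-based method and suggested its use in a second-order soft-thresholding method. It is natural to ask whether a better correction could give a method that keeps its block steps and has a good worst-case bound.

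Exponential examples are known for particular single-index rules [5, 7, 16], and the iteration count of the uncorrected block method can grow under mesh refinement [17]. Such results leave room for a better rule. Lower bounds for all rules have been proved for single-index active-set methods that maximize nonconcave functions [1, 6], but these do not apply to the convex problem (1.1). The convergent variants in [4, 9, 11, 13] use further devices, such as auxiliary subproblems, random retention of infeasible variables, or line searches.

We make two contributions. First, we give an exponential lower bound for every full-step method that changes only violated predictions and fixes at least two wrong-signed variables whenever it can (Theorem 4.2). The method may choose both the entering and the leaving variables. The bound holds from a warm start, at bounded condition number, and "two" cannot be replaced by "one" (Proposition 4.4). Second, for corrections that act only on the entering variables, as in [3], we reduce the condition number to less than 34, at the price of a smaller exponent (Theorem 4.3).

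Widely separated scales go back to Klee and Minty [14], and binary counters are a familiar tool in lower bounds for pivoting methods [8]. The difficulty here is to build a counter that no choice of indices can shortcut.

*Notation.* We write $\mathbf 1$ for the vector of ones and $\operatorname{cond}$ for the spectral condition number. Numbered items of [3] refer to the 2012 preprint.

## 2 A Framework for Block Methods

A *state* is a sign prediction $s\in\{-1,0,1\}^n$. Variable $i$ is *fixed* if $s_i=0$ and *free* otherwise. The vectors $x(s)$ and $w(s)=Qx(s)+q$ are determined by

$$x_i(s)=0\ \text{ if } s_i=0,\qquad w_i(s)=-\mu s_i\ \text{ if } s_i\ne0 .$$

We define the sets of *violators* and *candidates* by

$$S(s)=\{i: s_ix_i(s)<0\},\qquad T(s)=\{i: s_i=0,\ |w_i(s)|\ge\mu\}.$$

**Algorithm 2.1: Generic Full-Step Active-Set Method**

Choose a state $s^0$.

**for** $k=0,1,\dots$, until $x(s^k)=x^*$:

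1. Choose $R^k\subseteq S(s^k)$ and $F^k\subseteq T(s^k)$.
2. Set $s_i^{k+1}=0$ for $i\in R^k$, $\ s_i^{k+1}=-\operatorname{sgn}w_i(s^k)$ for $i\in F^k$, and $s_i^{k+1}=s_i^k$ otherwise.

**end(for)**

We distinguish three kinds of step, each a special case of the one before.

- In a *block step*, $|R^k|\ge2$ whenever $|S(s^k)|\ge2$.
- In a *corrected step*, $R^k=S(s^k)$.
- In a *plain step*, $R^k=S(s^k)$ and $F^k=T(s^k)$.

The choices may be randomized or depend on the history, and the work spent on making them is not counted. A method is *conservative* if it takes the plain step whenever that step gives every newly freed variable its predicted sign.

The BAS method [3, Algorithm 3.1] takes plain steps. The Corrected BAS method [3, Algorithm 4.1] is conservative and takes corrected steps, provided that no free variable is exactly zero. This proviso holds in all our examples.

## 3 A Family of Hard Problems

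We describe the objective in unscaled variables. Each component of $x$ will be a positive multiple of one of them.

A *pair* consists of a *leader* $u$ and a *partner* $u'$. Its *gap* is $r(u)=\beta+u-u'$. In this section $\beta=1$ and every variable belongs to a pair. The leaders, the gaps and any unpaired variables are called *nodes*, and they form an affine coordinate system. Each node $\xi$ has a scale $\sigma_\xi>0$ and a *target* $t(\xi)$, which is an affine function of other nodes. Every gap has target zero. We set

$$\psi=\tfrac12\sum_\xi\sigma_\xi^2\,(\xi-t(\xi))^2,\qquad \varphi(x)=\psi(x)-\mu\mathbf 1^Tx+\mu\|x\|_1, \tag{3.1}$$

which has the form (1.1) up to an additive constant.

Level $j=1,\dots,m$ consists of four pairs $Y_j,Z_j,G_j,H_j$, with leaders $y_j,z_j,g_j,h_j$. Level $0$ is a single pair $G_0$, whose leader $g_0$ has target $1$. The other targets are

$$\begin{aligned}
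t(y_j)&=1-3r(z_j)-3r(h_j)-2\Theta_j,\\
t(z_j)&=2y_j-1-3r(g_j)-3r(y_{j+1}),\\
t(g_j)&=1+3\,(z_j-t(z_j)),\\
t(h_j)&=6-3y_j-2z_j-5r(g_j),
\end{aligned} \tag{3.2}$$

where $r(y_{m+1})=0$ and

$$\Theta_1=1-g_0,\qquad \Theta_{j+1}=(1-g_j)+(1-h_j)+100(1-z_j).$$

Let $\varepsilon>0$ be a small rational number, independent of $m$. The gaps of level $j$ have scale $\varepsilon^{3j-3}$. The leaders $y_j,z_j,g_j,h_j$ have scales $\varepsilon^{3j},\varepsilon^{3j+1},\varepsilon^{3j+2},\varepsilon^{3j+2}$. We obtain $x$ by multiplying the variables of level $j$ by $\varepsilon^{3j-3}$.

A pair acts as an amplifier. If a weak force makes both of its variables negative, a block step fixes both, and the resulting gap exerts a much stronger force on other variables. The variable $y_j$ can be freed only after the lower levels are finished. The first time this happens, it starts a cascade that fixes $y_j,z_{j-1},y_{j-1},\dots,y_1$, and the lower levels have to be solved again.

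Let $c_{\zeta\xi}$ be the coefficient of $\xi$ in $t(\zeta)$, and call $\zeta$ a *child* of $\xi$ if $c_{\zeta\xi}\ne0$. By inspection, every child satisfies $\sigma_\zeta\le\varepsilon\sigma_\xi$. Thus $\psi=\frac12\|Mx-b\|^2$ with $M=(I-N)\Sigma J$, where

- $J$ is block diagonal with blocks $\left(\begin{smallmatrix}1&-1\\1&0\end{smallmatrix}\right)$;
- $\Sigma$ is diagonal with entries in $[\varepsilon^5,1]$;
- $N_{\zeta\xi}=c_{\zeta\xi}\sigma_\zeta/\sigma_\xi$, so that $N$ has absolute row and column sums $O(\varepsilon)$.

For small $\varepsilon$, the block tridiagonal matrix $Q=M^TM$ therefore satisfies

$$\operatorname{cond}(Q)\le7\varepsilon^{-10}. \tag{3.3}$$

For a state $s\ge0$, the point $x(s)$ minimizes $\psi$ with the fixed variables held at zero, so $\psi(x(s))\le\psi(0)$. The scales decay geometrically, and $\|M\|$ and $\|M^{-1}\|$ are bounded independently of $m$. Hence there is a constant $B$, independent of $m$, such that

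$$\|x(s)\|\le B,\qquad\|\nabla\psi(x(s))\|\le B. \tag{3.4}$$

We take a rational $\mu>B$. Since $w=\nabla\psi-\mu\mathbf 1$, the candidates are the fixed variables with $\partial\psi/\partial x_i\le0$, and they are freed with sign $+1$. The states therefore remain nonnegative.

### 3.1 The ideal iteration

A pair is *open* if both variables are free, *half open* if only the partner is free, and *closed* if both are fixed. A state is *regular* if it is nonnegative and every pair is of one of these kinds. In a regular state we call a gap fixed, at the value $\beta$, if its pair is closed, and free otherwise. The free nodes then parametrize the subspace over which $\psi$ is minimized.

We define *ideal values*, marked with a bar, by giving each fixed node its fixed value and each free node the value of its target. This is well defined because the child relation has no cycles. An open pair is *struck* if its leader has a negative ideal value.

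The *ideal violators* are the free variables with negative ideal value. The *ideal candidates* are the partners in closed pairs, together with the fixed variables outside closed pairs whose ideal target is positive. An *ideal step* fixes all ideal violators and frees any subset of the ideal candidates.

Level $j\ge1$ is *settled* if all its variables are free and $Y_{j+1}$ is not closed, the last condition being void for $j=m$. It is *dormant* if $y_j$ and $z_j$ are fixed. The *current level* $\ell$ is the first level that is not settled, and $\ell=m+1$ if there is none. A regular state is *admissible* if

1. all levels above $\ell$ are dormant;
2. when $z_\ell$ is free, $y_\ell$ is free and $H_\ell$ is not closed;
3. when $y_1$ is free, $G_0$ is open.

**Lemma 3.1** *In an admissible state, the ideal targets of the leaders and the ideal values of the free variables are nonzero integers, bounded by an absolute constant. Either there are no ideal violators, or they are the two variables of one struck pair. Every ideal step leads to an admissible state.*

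**Proof.** By induction on $j$, all leaders of the levels $1\le j<\ell$ have ideal value $1$. This settles the case $\ell=m+1$, so let $\ell\le m$. Then $\bar\Theta_\ell=0$, except that $\bar\Theta_1=1$ when $g_0$ is fixed, in which case $y_1$ is fixed too.

The following table lists the possibilities for level $\ell$, computed from (3.2). We omit the subscript $\ell$ and write $Y^+$ for $Y_{\ell+1}$.

| Case | Description | $\bar t(y)$ | $\bar t(z)$ | $\bar t(g)$ | $\bar t(h)$ | Struck pair |
|---|---|---|---|---|---|---|
| 1 | $y,z$ fixed | $1$ or $\le-1$ | $\le-1$ | $\ge4$ | $\ge1$ | none |
| 2 | $y$ free, $z$ fixed; none of $Z,H,G,Y^+$ closed | $1$ | $1$ | $-2$ | $3$ | $G$, if open |
| 3 | $y$ free, $z$ fixed; $Z,H,G$ not closed; $Y^+$ closed | $1$ | $-2$ | $7$ | $3$ | none |
| 4 | $y$ free, $z$ fixed; $Z,H$ not closed; $G$ closed | $1$ | $\le-2$ | $\ge7$ | $-2$ | $H$, if open |
| 5 | $y,z$ free; $G,Y^+$ not closed | $1$ | $1$ | $1$ | $1$ | none |
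| 6 | $y,z$ free; $G$ or $Y^+$ closed | $1$ | $-2$ or $-5$ | $1$ | $\ge2$ | $Z$ |
| 7 | $y$ free, $z$ fixed; $Z$ or $H$ closed | $-2$ or $-5$ | $\le-5$ | $\ge16$ | $\ge7$ | $Y$ |

In Case 5 the level is not settled, so $g$ or $h$ is fixed, and $\bar\Theta_{\ell+1}\ge1$. In all other cases, and in every dormant level, we have $\bar z\le0$, $\bar g\le52$ and $\bar h\le21$. It follows that $\bar\Theta_j\ge1$, and hence $\bar t(y_j)\le-1$, for all $j>\ell$. The other targets of these levels are as in Case 1.

Thus at most one pair is struck. Its leader has ideal value at most $-2$, and its partner at most $-1$. All other free variables have ideal value at least $1$. This proves the first two claims.

An ideal step closes the struck pair, if any, and fixes nothing else. It frees a leader only in a half open pair. Hence regularity and condition 3 are preserved, and the levels above $\ell$ stay dormant.

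In Cases 1–6 the levels below $\ell$ stay settled. The variable $z_\ell$ can be free after the step only in Cases 2 and 5, where neither $Y$ nor $H$ is struck, so condition 2 is preserved. In Case 2 the pair $G$ is not open after the step. Therefore level $\ell$ can become settled only in Case 5, and then the new current level is dormant or equal to $m+1$.

In Case 7, level $\ell$ becomes dormant and $Y_\ell$ closes. If $\ell>1$, the new current level is $\ell-1$, and it is in Case 6 with all pairs open. If $\ell=1$, we arrive at Case 1. □

### 3.2 The true iteration

We now show that the ideal signs are the true ones, for a value of $\varepsilon$ that does not depend on $m$.

**Lemma 3.2** *For all sufficiently small $\varepsilon$, uniformly in $m$, the violators and candidates of every admissible state are the ideal ones. Moreover, $x_i(s)\ne0$ for every free variable, and $\partial\psi/\partial x_i\ne0$ at $x(s)$ for every fixed variable.*

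**Proof.** If $\ell=m+1$, the ideal values are exact, so let $\ell\le m$. Let $e_\xi=\xi-t(\xi)$, evaluated at $x(s)$. In node coordinates,

$$\partial_\xi\psi=\sigma_\xi^2(e_\xi-\rho_\xi),\qquad \rho_\xi=\sum_\zeta(\sigma_\zeta/\sigma_\xi)^2c_{\zeta\xi}\,e_\zeta , \tag{3.5}$$

and $e_\xi=\rho_\xi$ at every free node.

Call $y_j,z_j,g_j,h_j$ the *main nodes* of level $j$; level $0$ has only $g_0$. Let $E_j$ and $\eta_j$ be the largest values of $|e_\xi|$ and $|\xi-\bar\xi|$ over these nodes. Put $E_{m+1}=0$ and $E=\max_jE_j$. Constants below are independent of $m$, $\varepsilon$ and the state.

A gap that occurs in a target of level $j$ has all its children in that level. By (3.5), we therefore have two estimates.

(E1) The nodes other than main nodes contribute $O(\varepsilon^2E_j)$ to $t(\xi)-\bar t(\xi)$, for each main node $\xi$ of level $j$.

(E2) Each main node $\xi$ of level $j$ satisfies $|\rho_\xi|=O(\varepsilon^2(E_j+E_{j+1}))$.

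A fixed node has no error, and a free node has error $\xi-\bar\xi=t(\xi)-\bar t(\xi)+\rho_\xi$. Taking the main nodes in order of decreasing scale, we obtain a constant $C\ge1$, which also serves in (E2), such that

$$\eta_j\le C\eta_{j-1}+C\varepsilon^2(E_j+E_{j+1}). \tag{3.6}$$

The first term is absent if $j=0$ or if $y_j$ is fixed, because only $t(y_j)$ involves level $j-1$. In particular, $\eta_j\le2C\varepsilon^2E$ for $j>\ell$.

Let $\varepsilon\le1/(2C)$. If $\ell\ge2$, all main nodes below level $\ell$ are free. For $j<\ell$, (E2) then gives

$$E_j\le2C\varepsilon^2E_{j+1}\le E_{j+1}/(2C).$$

Hence $E_j+E_{j+1}\le2(2C)^{j+1-\ell}E$ for $0\le j\le\ell$, an inequality that is trivial when $\ell=1$. By (3.6), for $j\le\ell$,

$$\eta_j\le\sum_{i=0}^{\ell}C^{\ell-i}\cdot C\varepsilon^2\cdot2(2C)^{i+1-\ell}E\le8C^2\varepsilon^2E .$$

Thus all main nodes and their targets are within $O(\varepsilon^2E)$ of their ideal values. Let $\bar E$ be the largest value of $|\bar\xi-\bar t(\xi)|$ over the main nodes. Then $E\le\bar E+O(\varepsilon^2E)$, so $E\le2\bar E$ for small $\varepsilon$. For every main node we conclude that

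$$|\xi-\bar\xi|+|t(\xi)-\bar t(\xi)|+|\rho_\xi|=O(\varepsilon^2\bar E). \tag{3.7}$$

By Lemma 3.1, $\bar E=O(1)$. The gaps also have errors $O(\varepsilon^2)$, so all free variables have their ideal signs.

In the original variables, the derivatives of $\psi$ with respect to $u'$ and $u$ are $-\partial_r\psi$ and $\partial_u\psi+\partial_r\psi$, where $r=r(u)$. In a half open pair $\partial_r\psi=0$, and the derivative with respect to $u$ is $\sigma_u^2(-\bar t(u)+O(\varepsilon^2))$. In a closed pair,

$$\partial_r\psi=\sigma_r^2(1+O(\varepsilon^2)),\qquad \partial_u\psi=O(\varepsilon^6\sigma_r^2),$$

so the partner is a candidate and the leader is not. □

## 4 The Lower Bound

We isolate the counting argument, since it is used again in the Appendix. Consider a sequence of states in which each state has a current level $\ell$, some states are labeled *falling*, and some of the levels $j\ge\ell$ are labeled *armed*.

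**Lemma 4.1** *Suppose that initially $\ell=1$ and all levels are armed, and that every step has the following properties.*

*(C1) The current level changes by at most one. If it increases, the old state is not falling and the old current level is not armed. If it decreases, the new current level is armed.*

*(C2) A falling state with $\ell>1$ is followed by a falling state.*

*(C3) An armed level $j\ge\ell$ stays armed, unless $j=\ell$ and the step leads from a state that is not falling to a falling state with the same current level.*

*Then, for $1\le j\le m$, at least $2^j$ steps are needed to reach $\ell=j+1$.*

**Proof.** For $i\ge\ell$, let $b_i=0$ if level $i$ is armed and $b_i=1$ otherwise. For $i<\ell$, let $b_i=0$ if the state is falling and $b_i=1$ otherwise. Initially $\Phi=\sum_{i=1}^m2^{i-1}b_i$ is zero.

By (C1) and (C2), a bit can rise only in the exceptional step of (C3). There $b_\ell$ rises while $b_1,\dots,b_{\ell-1}$ all drop from $1$ to $0$. Hence $\Phi$ increases by at most one per step. By (C1), a step that raises $\ell$ to $j+1$ starts from a state with $b_1=\dots=b_j=1$, where $\Phi\ge2^j-1$. □

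Let $s^\circ$ be the state in which all pairs $Y_j,Z_j$ are half open and all other pairs are open.

**Theorem 4.2** *There is an absolute constant $\kappa_0$ with the following property. For every $m\ge1$ there is a problem (1.1) with $n=8m+2$, block tridiagonal $Q$, $\operatorname{cond}(Q)\le\kappa_0$, and rational data with $O(n)$ bits per entry, such that:*

*(i) no sequence of fewer than $2^m$ block steps leads from $s^\circ$ to the solution;*

*(ii) no conservative method with block steps terminates, whether it starts from $s^\circ$ or from $s=0$.*

**Proof.** Fix $\varepsilon$ so small that (3.3) and Lemma 3.2 hold. The states $s^\circ$ and $0$ are admissible. An admissible state has either zero or two violators, so every block step from it is an ideal step.

The function $\psi$ vanishes at the positive point where all leaders equal $1$ and all partners equal $2$. This point is $x^*$. A run therefore terminates only when all variables are free, that is, when $\ell=m+1$.

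(i) Call level $j\ge\ell$ armed if $G_j$ and $H_j$ are open and $G_j$ is not struck. Call a state falling if it has a struck pair, unless it is in Case 2 with $H_\ell$ not open. The table gives the successors of a falling state:

- From Case 2, $G_\ell$ closes. We reach Case 6 if $z_\ell$ is freed, and Case 4 with $H_\ell$ struck if it is not.
- From Case 4 or Case 6, we reach Case 7.
- From Case 7, we reach Case 6 at level $\ell-1$, or Case 1 if $\ell=1$.

This proves (C2). The current level increases only in Case 5, which is not falling and in which $g_\ell$ or $h_\ell$ is fixed. It decreases only from Case 7, and the new current level is then in Case 6 with all pairs open. This proves (C1).

The pair $H_j$ is never struck while $G_j$ is open. An armed level can therefore cease to be armed only when $G_j$ becomes struck. The new state is then a falling state in Case 2. Case 2 never follows a falling state or a change of the current level, so (C3) holds. Lemma 4.1 now gives (i).

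(ii) From $s=0$, the first plain step frees all partners, and the second frees all $g_j$ and $h_j$. All freed variables become positive, so a conservative method reaches $s^\circ$.

The only candidate at $s^\circ$ is $y_1$, which becomes positive when freed. The next step closes $G_1$, and the method may either free the only candidate, $z_1$, or hold it. The plain steps that follow are listed below, with the subscript $1$ omitted.

| Step | If $z$ was freed | If $z$ was held |
|---|---|---|
| 3 | close $Z$; free $g'$ | close $H$; free $g'$ |
| 4 | close $Y$; free $g,z'$ | close $Y$; free $g,h'$ |
| 5 | free $y'$ | free $h,y'$ |

In each of these steps the freed variables become positive, so a conservative method takes them. It is back at $s^\circ$ after five steps. □

On these problems the bound in (i) is attained up to a constant factor. Free every candidate, except that $g_j$, $j\ge1$, is freed only when $z_j$ is positive. To settle level $j$, this rule settles the lower levels, undergoes one cascade, and settles them again. Its step counts satisfy $K_j\le2K_{j-1}+O(j)$, so $K_m=O(2^m)$. From $s=0$ the same rule causes no cascade and finishes in $O(m)$ steps. The warm start in (i) is therefore needed.

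The constant $\kappa_0$ given by this proof is very large. For corrected steps, a second construction gives a small one.

**Theorem 4.3** *There is an absolute constant $n_0$ with the following property. For every $m\ge1$ there is a problem (1.1) with $n=n_0m$, bandwidth independent of $m$, $\operatorname{cond}(Q)<34$, and rational data with $O(n)$ bits per entry, together with a state $s^\circ$, such that:*

*(i) no sequence of fewer than $2^m$ corrected steps leads from $s^\circ$ to the solution;*

*(ii) every conservative method cycles, whether it starts from $s^\circ$ or from $s=0$.*

The proof is in the Appendix. In both families, first-order iterative soft-thresholding with step length $1/\|Q\|$ finds the signs of $x^*$ from $x(s^\circ)$ in $O(n)$ iterations. Indeed, it contracts at a rate independent of $n$, the initial error is bounded, and $\min_ix_i^*\ge2^{-O(n)}$.

### 4.1 Fixing one variable at a time

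The number two in the definition of a block step cannot be lowered. The following argument is not new: it combines the inner loop of Lawson and Hanson [15] with the usual estimate for greedy coordinate descent.

**Proposition 4.4** *Let the data of (1.1) be rational. From any state, Algorithm 2.1 can reach the solution in a number of steps polynomial in the input length and $\operatorname{cond}(Q)$, while fixing exactly one violator whenever there is one.*

**Proof.** After at most $n$ steps that each fix one violator, there are no violators. At such a nonoptimal state let $x=x(s)$, and let $\nu=|w_j|-\mu>0$ be maximal over $j$. Strong convexity gives $\varphi(x)-\varphi(x^*)\le n\nu^2/(2\lambda_{\min})$. Changing $x_j$ to $-\operatorname{sgn}(w_j)\nu/\lambda_{\max}$ gives a point $p$ with $\varphi(p)\le\varphi(x)-\nu^2/(2\lambda_{\max})$.

Free $j$. While the current state $s$ has violators, move $p$ toward $x(s)$ as far as the closed orthant face of $s$ permits, and fix one violator that blocks the move. On this face $\varphi$ agrees with a convex quadratic that $x(s)$ minimizes over the span of the face, so $\varphi(p)$ does not increase. When no violators remain, $\varphi(x(s))\le\varphi(p)$.

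Thus at most $n+1$ steps reduce the optimality gap by the factor $1-1/(n\operatorname{cond}(Q))$. By Cramer's rule all points $x(s)$, including $x^*$, have polynomial encoding length. The logarithm of a positive gap is therefore polynomially bounded in absolute value, and the claim follows. □

## 5 Semi-Smooth Newton and Orthant-Based Methods

Two other families are considered in [3]. For the objective (3.1), the semi-smooth Newton iteration [3, (2.9)] with parameter $\tau$ predicts

- sign $+1$ if $x_i>\tau\nabla_i\psi$;
- sign $-1$ if $x_i<\tau(\nabla_i\psi-2\mu)$;
- zero strictly between these thresholds.

Further parameters govern ties. When $\tau$ is a step length, this is the second-order soft-thresholding method.

The orthant-based method of [3, Section 5] projects each subspace minimizer onto the predicted orthant face. At the projected point it keeps the signs of the nonzero variables, and frees the zero variables at which the minimum norm subgradient is nonzero.

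For either family, a *correction rule* may hold at zero any subset of the variables about to be freed.

**Corollary 5.1** *Take a problem from Theorem 4.2 or 4.3, and let $\kappa$ be the bound on its condition number.*

*(i) Given $\tau_0>0$, $\mu$ can be chosen so that the full-step semi-smooth Newton method, with any parameters $\tau_k\ge\tau_0$ and any correction rule, needs at least $2^m$ iterations from $x(s^\circ)$.*

*(ii) There is a problem with $2n$ variables and condition number at most $4\kappa+5$, and a starting point, for which the full-step orthant-based method needs at least $2^m$ iterations under every correction rule.*

**Proof.** (i) Take $\mu>B\max\{1,1/\tau_0\}$. By (3.4), sign $-1$ is never predicted. In an admissible state exactly one of $x_i$ and $\nabla_i\psi$ is nonzero. Hence there are no ties, and every iteration is a corrected step.

(ii) Let the spectrum of $Q$ lie in $[a,\kappa a]$. Put $\Lambda=(\kappa+1)a$, choose $c>B$, and replace $\psi$ in (3.1) by

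$$\Psi(x,v)=\psi(x)+\tfrac12(v-x-c\mathbf 1)^T(\Lambda I-Q)(v-x-c\mathbf 1).$$

The linear and ℓ₁ terms now act on $(x,v)$, and we take $\mu>B\max\{1,\Lambda\}$.

Each eigenvalue $\omega$ of $Q$ gives a $2\times2$ block of $\nabla^2\Psi$ with trace $2\Lambda-\omega\le(2\kappa+1)a$ and determinant $\omega(\Lambda-\omega)\ge\kappa a^2$. The condition number is therefore at most $(2\kappa+1)^2/\kappa\le4\kappa+5$.

Start at $(x(s^\circ),x(s^\circ)+c\mathbf 1)$. With $v$ free, the subspace minimizer is $(x,v)=(x(s),x(s)+c\mathbf 1)$, and $v>0$. Its projection is $(x^+,v)$, where $x^+=\max(x,0)$, and

$$\nabla_x\Psi(x^+,v)=\nabla\psi(x)+\Lambda(x^+-x).$$

The derivative at each violator lies in $(0,\mu)$, so that variable is fixed in the next step. The derivatives at the fixed variables are unchanged by the projection. The states of $x$ thus follow corrected steps for the original problem. The projected point is optimal only if $x(s)=x^*$. □

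## 6 Final Remarks

No corrective mechanism that keeps full block steps and changes only violated predictions can have a polynomial iteration bound from arbitrary starting points, even at bounded condition number. A mechanism that intervenes only after a wrong prediction cannot guarantee termination from $x=0$, even at condition number below 34. A worst-case guarantee requires a departure from this class, such as a line search or steps that fix a single variable. The safeguarded Algorithm 4.2 of [3] and the method of [13] make such departures, and our bounds do not cover them.

Both $\kappa_0$ and $n_0$ are large, so these results do not conflict with the good performance reported in [3]. We do not know whether Theorem 4.2 holds with a small condition number, or how far 34 can be lowered. Theorem 4.2 covers every rule that fixes more than half of the violators. Whether a similar bound holds for smaller fractions is left open.

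## 7 Appendix: Proof of Theorem 4.3

We replace the strong amplifiers of Section 3 by long chains of weak ones. The objective is again (3.1), and the definitions of regular states, ideal values and ideal steps are unchanged.

**The problem.** Let $\beta=10^5$, $\lambda=1+2/\beta$ and $\gamma=0.7$. For a large integer $d$, independent of $m$, put $\varepsilon=\lambda^{-d}$ and $D=4d+1$.

A *chain* $K$ consists of $D$ pairs, with leaders $u_1,\dots,u_D$ and gaps $r_1,\dots,r_D$. For $i\ge2$ we set $t(u_i)=1-\lambda r_{i-1}$, so that $\bar t(u_i)\in\{1,-\beta-1\}$. We write

$$r(K)=r_D,\qquad \Delta(K)=\sum_{i\ge2}(1-u_i).$$

A chain is *intact* if all its pairs are open. If it has *base* $\sigma$, then $r_i$ has scale $\sigma_i=\sigma\lambda^{i-1}$ and $u_i$ has scale $\gamma\sigma_i$. The corresponding components of $x$ are $\sigma_iu_i/\gamma$ and $\sigma_iu_i'$.

Level $j=1,\dots,m$ consists of two unpaired variables $y_j,z_j$ and two chains $G_j,H_j$ with first leaders $g_j,h_j$. Thus $n_0=4D+2$. The remaining targets are

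$$\begin{aligned}
t(h_j)&=\beta+4-3r(G_j)-3r(H_{j+1}), & t(z_j)&=y_j-1,\\
t(y_j)&=h_j-1-2\beta\,(\Delta(H_j)+\Theta_j), & t(g_j)&=2-y_j+z_j,
\end{aligned}$$

where $r(H_{m+1})=0$, $\Theta_1=0$ and $\Theta_{j+1}=\Delta(G_j)+\beta+3-g_j-z_j$. The bases of $H_j$ and $G_j$ are $\varepsilon^{3j-1}$ and $\varepsilon^{3j+2}$. The variables $y_j,z_j$ have scales $\varepsilon^{3j},\varepsilon^{3j+1}$, and are multiplied by these scales to give components of $x$.

**The condition number.** Write $\psi=\frac12\|Mx-b\|^2$. Apart from a matrix with absolute row and column sums $O(\varepsilon)$, $M$ is block diagonal. Here the contributions of $\Delta$ form geometric series, so the bound does not depend on $D$.

Each unpaired variable gives a block equal to $1$. Each chain gives a lower triangular block Toeplitz matrix with symbol

$$A(\zeta)=\begin{pmatrix}\gamma&-1\\ \gamma^2(1+\lambda^2\zeta)&-\gamma\lambda^2\zeta\end{pmatrix},\qquad\det A(\zeta)=\gamma^2 .$$

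For $|\zeta|=1$,

$$\|A(\zeta)\|_F^2/\gamma^2\le1+\gamma^{-2}+\gamma^2(1+\lambda^2)^2+\lambda^4<6.001<5.83+1/5.83 .$$

Hence the squared singular values of $A(\zeta)$ lie in $[\gamma^2/5.83,\ 5.83\gamma^2]$, an interval that contains $1$.

Since $A^{-1}$ is a polynomial in $\zeta$, the inverse of the chain block is the Toeplitz matrix with symbol $A^{-1}$. The norm of a Toeplitz matrix is at most the supremum norm of its symbol. The squared singular values of the chain block therefore lie in the same interval. As $5.83^2<34$, we obtain $\operatorname{cond}(Q)<34$ for large $d$. The bound (3.4) and the choice of $\mu$ carry over.

**Admissible states.** In a chain, each pair is the *predecessor* of the next. The last pairs of $G_j$ and $H_{j+1}$ are the predecessors of the first pair of $H_j$. In this appendix, an open pair is called *struck* if it has a closed predecessor, or if it is the first pair of $G_j$ while $y_j$ is free and $z_j$ is fixed.

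A level is *settled* if all its variables are free and none of its pairs is struck. Let $\ell$ be the first unsettled level. The state with all variables free has $\ell=m+1$, gives $x^*>0$, and counts as admissible. Any other regular state is *admissible* if the levels above $\ell$ are dormant, at most one pair is struck, and one of the following holds.

(a) Level $\ell$ is dormant and no pair is struck.

(b) $y_\ell$ is free, $H_\ell$ is intact, and the struck pair, if any, lies in $G_\ell$.

(c) $y_\ell$ is free, $H_\ell$ is intact, and the first pair of $H_\ell$ has exactly one closed predecessor.

(d) Level $\ell$ is dormant, a pair of $H_\ell$ other than the first is struck, and all later pairs of $H_\ell$ are open.

The ideal values are as follows.

- Below level $\ell$, $(\bar h,\bar y,\bar z,\bar g)=(\beta+4,\beta+3,\beta+2,1)$, so $\bar\Theta_\ell=0$.
- In (b), the free main nodes of level $\ell$ have these same values, except that $\bar g=-\beta-1$ if its pair is struck.
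- In (c), the free main nodes of level $\ell$ have the values $(4-2\beta,\,3-2\beta,\,2-2\beta,\,1)$.
- In a dormant level, $\bar g\in\{0,2\}$ and $\bar t(z)=-1$.

We always have $\bar\Delta\ge0$. Since level $\ell$ is not settled, these values give $\bar\Theta_j\ge1$ and $\bar t(y_j)<0$ for $j>\ell$. A fixed $y_\ell$ is an ideal candidate exactly in case (a) with $H_\ell$ intact. The ideal violators are the two variables of the struck pair and, in case (c), also $y_\ell$ and a free $z_\ell$. The ideal targets of all nodes other than gaps are nonzero integers, and none exceeds $2\beta$.

An ideal step closes only the struck pair, and it cannot open a pair that has a closed predecessor. Nor can it open the first pair of $G_\ell$ in case (b) while $z_\ell$ is fixed. A pair that is struck after the step is therefore either the successor of the pair just closed, or the first pair of $G_\ell$ immediately after $y_\ell$ is freed. The possible transitions are:

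- (a) leads to (a) or (b).
- (b) without a struck pair leads to (b), or settles level $\ell$.
- (b) with a struck pair leads to (b), or to (c) if that pair is the last of $G_\ell$.
- (c) leads to (d).
- (d) leads to (d) until the last pair of $H_\ell$ closes. It then leads to (c) at level $\ell-1$, or to (a) if $\ell=1$.

Thus admissibility is preserved.

**The true signs.** We use (3.5), and $o(1)$ refers to $d\to\infty$, uniformly in $m$. If $i<D$ and $r_i$ is free, then

$$r_i=-\gamma^2\lambda^3e_{u_{i+1}},\qquad\text{and hence}\qquad e_{u_{i+1}}=\frac{u_{i+1}-1}{1+\gamma^2\lambda^4}. \tag{7.1}$$

So for $i\ge2$ we have $e_{u_i}=\theta_i(u_i-\bar t(u_i))$ with $\theta_i\in[\frac12,1]$, whether or not $r_{i-1}$ is free.

The only child of such a leader is some $y_j$. By (3.5), $|\rho_{u_i}|$ and $|u_i-\bar u_i|$ are therefore $O(\varepsilon^2\lambda^{-2i}E_j)$. The last gap of a chain has at most one child, some $h_j$, and its error is $O(\varepsilon^2E_j)$. Summing the geometric series gives (E1), and (E2) is immediate from the scales. Hence (3.7) holds as before. Now $\bar E=O(D)$, so all these errors are $o(1)$.

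It follows that the free leaders and free unpaired variables have their ideal signs. It also follows that the derivative at a fixed variable outside a closed pair has the sign opposite to its ideal target.

By (7.1), every free gap lies in $[-o(1),1]$. The partner $u'=\beta+u-r$ is therefore at most $-1+o(1)$ in a struck pair, and every other free partner is positive.

Finally, consider a closed pair. The next leader in its chain, if any, has residual $o(1)$ or $\beta+1$. Hence

$$\sigma_r^{-2}\partial_r\psi\ge\beta-o(1),\qquad\sigma_r^{-2}\partial_u\psi\ge-2\gamma^2\beta-o(1)=-0.98\beta-o(1).$$

The partner is a candidate and the leader is not. Thus the conclusions of Lemma 3.2 hold for large $d$, and the corrected steps are exactly the ideal steps.

**Counting steps.** Let $s^\circ$ have all chains intact and all levels dormant. Call level $j\ge\ell$ armed if $G_j$ is intact and contains no struck pair. Call a state falling if it has a struck pair and all later pairs of that chain are open.

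The list of transitions gives (C2). The current level increases only from (b) without a struck pair. Level $\ell$ is then not armed, since otherwise $z_\ell$ would be free and the level would already be settled. When the current level decreases, $G_{\ell-1}$ is intact and contains no struck pair. This gives (C1). An armed level ceases to be armed only when $y_\ell$ is freed in case (a), and the new state is then falling. This gives (C3), and Lemma 4.1 proves part (i).

For part (ii), two plain steps lead from $s=0$ to $s^\circ$, freeing first the partners and then the leaders. Number the pairs of $G_1$ and then $H_1$ from $1$ to $2D$, and take plain steps from $s^\circ$ at time $0$. The variable $y_1$ is free at times $1,\dots,D+1$, and $z_1$ at times $2,\dots,D+1$. Pair $i$ is struck at time $i$, closed at time $i+1$, half open at time $i+2$, and open again at time $i+3$. The other levels do not change.

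Every variable is positive immediately after it is freed, so a conservative method takes all these steps. At time $2D+3$ it is back at $s^\circ$. □
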